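# ON THE RATIO OF THE SUPPORT SIZES OF MAXIMIN AND BAYESIAN OPTIMAL DESIGNS

Claude

*Autonomous unpublished manuscript*

Maximin designs for nonlinear models tend to have more support points than Bayesian designs. We ask how many more, and answer the question for the one-parameter logistic model with parameter space $[-B,B]$ and the uniform prior. As $B\to\infty$, the standardized maximin $D$-optimal design has $B^2/(2\pi^2)+O(B\log B)$ support points, whereas the Bayesian $D$- and $A$-optimal designs have $B^2/(4\pi^2)+O(B\log B)$. The ratio therefore tends to 2. We also find the asymptotic number and distribution of the support points, uniformly in $q$, for the $\Phi_q$-criteria that connect the two approaches. The factor 2 persists until $q$ is exponentially large in $B$.

**1. Robust designs for the logistic model.** Let $Y$ be a binary response with

$$\Pr(Y=1\mid x)=\frac1{1+e^{x-\beta}},\qquad x\in\mathbb R,\quad \beta\in\mathcal B=[-B,B].\tag{1.1}$$

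A design $\xi$ is a probability measure on $\mathbb R$, and its information is

$$M(\xi,\beta)=\int k(\beta-x)\,\xi(dx),\qquad k(z)=\frac1{4\cosh^2(z/2)}.$$

The local optimal design has information $1/4$, so $4M(\xi,\beta)$ is the efficiency of $\xi$. For $0<q<\infty$, a design is *Bayesian $\Phi_q$-optimal* with respect to the uniform prior if it maximizes

$$\Phi_q(\xi)=\Big(\frac1{2B}\int_{\mathcal B}[4M(\xi,\beta)]^{-q}\,d\beta\Big)^{-1/q}.\tag{1.2}$$

The case $q=1$ is Bayesian $A$-optimality. The limit $\Phi_0$ is the geometric mean of the efficiencies and gives Bayesian $D$-optimality. The limit $\Phi_\infty$ is their minimum and gives standardized maximin $D$-optimality. Dette, Haines and Imhof [5] obtain maximin designs as limits of Bayesian ones along such families.

Chaloner and Larntz [4] observed numerically that the support of a Bayesian design grows with the spread of the prior. Exact results for two-point priors are given in [3, 8]. The maximin problem is a bell-shaped game in the sense of Karlin [10], whose optimal strategies have finite supports of unbounded size.

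Braess and Dette [2] proved for a broad class of models that the support size is unbounded under both criteria; the model (1.1) is their Example 4.4. Their sufficient condition is stronger in the Bayesian case, and they offer this as the reason why maximin designs usually have more points. They discuss the Bayesian $A$- and $D$-criteria in the same way. This argument compares two sufficient conditions, and it leaves open how the support sizes themselves compare. Does their ratio tend to 1, to infinity, or to something in between? If there is a gap, where between $q=0$ and $q=\infty$ does it open? We know of no published work on these questions.

The closest counting results concern the capacity-achieving input of the Gaussian channel with amplitude bound $B$. Dytso, Yagli, Poor and Shamai [6] bounded its support size by combining total positivity with complex zero counting, and both tools are used below. The growth rate $B^{4/3}$ predicted in [1] was recently proved, with its constant, in [7, 11]. Those proofs treat the Gaussian kernel and a single criterion, and they analyze the spacing of the atoms. Our argument rests on exact identities for the product of the two functions in the equivalence theorem. These are obtained by cancelling poles and applying Liouville's theorem, a device familiar from Chebyshev approximation and related to the loop equations of random matrix theory [9].

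Section 2 reduces the count to three estimates. Maximin designs are treated in Section 3, and Bayesian designs and the comparison in Section 4. Section 5 contains conclusions, and the proofs are in the Appendix.

**2. Preliminaries.** Fix $q\in[0,\infty]$. Moving mass from outside $\mathcal B$ to the nearest endpoint increases $M(\xi,\beta)$ for all $\beta\in\mathcal B$. Hence an optimal design $\xi$ exists by weak compactness, and it is concentrated on $\mathcal B$. In particular, any design space containing $\mathcal B$ gives the same results.

We write the optimality conditions in terms of a multiple $F=mM(\xi,\cdot)$ of the information and a positive measure $\nu$ on $\mathcal B$.

If $q<\infty$, differentiation in the direction of a one-point design gives

$$\int_{\mathcal B}k(x-\beta)M(\xi,\beta)^{-1-q}\,d\beta\le\int_{\mathcal B}M(\xi,\beta)^{-q}\,d\beta,$$

with equality on the support of $\xi$. We let $m^{1+q}$ be the right-hand side and put $\nu(ds)=F(s)^{-1-q}ds$ on $\mathcal B$.

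If $q=\infty$, we let $1/m=\min_{\mathcal B}M(\xi,\cdot)$ and take for $\nu$ the product of $m$ and a least favorable prior, which exists by the minimax theorem. Then $F\ge1$ on $\mathcal B$, with equality on the support of $\nu$.

In both cases,

$$g:=1-k*\nu\ge0\ \text{ on }\mathbb R,\qquad g=0\ \text{ on the support of }\xi.\tag{2.1}$$

Since $g$ is analytic on $\mathbb R$ and tends to 1 at infinity, $\xi$ has finitely many support points $x_1,\dots,x_n$, with weights $w_1,\dots,w_n$. For $q<\infty$, strict concavity shows that $M(\xi,\cdot)$ is unique. Its poles determine $\xi$, so $\xi$ is unique and symmetric.

Now put

$$j(z)=-k(z+i\pi)=\frac1{4\sinh^2(z/2)},$$

and note that

$$|j(t+iy)|=\frac1{2(\cosh t-\cos y)}\le\frac{k(t)}{\sin^2(y/2)}.\tag{2.2}$$

We shall work with the $2\pi i$-periodic functions

$$f=F-1,\qquad G(z)=g(z+i\pi)=1+\int j(z-s)\,\nu(ds),\qquad P=fG.$$

The poles of $f$ are double poles at the points $x_l+i\pi$, and by (2.1) they are cancelled by zeros of $G$. Thus $P$ is holomorphic outside $\mathcal B+2\pi i\mathbb Z$, and it tends to $-1$ as $\operatorname{Re}z\to\pm\infty$. For real $x$ we have

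$$-f(x+i\pi)=1+m\sum_lw_lj(x-x_l)\ge1,\qquad p(x):=-P(x+i\pi)\ge g(x)\ge0.\tag{2.3}$$

Finally, let

$$L=\min\{\log(1+q),B\},\qquad d(t)=(B-|t|)_+,$$

and split $d=\alpha+\gamma$, where

$$\alpha(t)=\min\Big\{d(t),\frac{d(t)+L}2\Big\},\qquad \gamma(t)=\frac{(d(t)-L)_+}2.\tag{2.4}$$

We write $N_q(\mathcal I)$ for the number of support points in an interval $\mathcal I$, and $N_q=N_q(\mathcal B)$.

PROPOSITION 2.1. *Suppose that, for some constant $K$ and all real $t$,*

$$|f(t)|\le Ke^{-\alpha(t)},\tag{2.5}$$

$$|G(t+i/B)|\le KB^2e^{-\gamma(t)},\tag{2.6}$$

$$|P(t+i\pi/2)|\ge B^{-K}\min\{t^2,1\}\,e^{-d(t)}.\tag{2.7}$$

*Then there are constants $C$ and $B_0$, depending only on $K$, such that for $B\ge B_0$ and every interval $\mathcal I\subset\mathcal B$,*

$$\Big|N_q(\mathcal I)-\frac1{2\pi^2}\int_{\mathcal I}\alpha(t)\,dt\Big|\le CB\log B.$$

**3. Standardized maximin $D$-optimal designs.** For the maximin criterion, the function $P$ is known explicitly up to one bounded constant.

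THEOREM 3.1. *For every $B>0$ and every standardized maximin $D$-optimal design in the model* (1.1), *there is a number $\zeta_0\in[-1,1]$ such that*

$$P(z)=\frac{\cosh z-\zeta_0}{\cosh B-\cosh z}.\tag{3.1}$$

*As $B\to\infty$, uniformly over intervals $\mathcal I\subset\mathcal B$,*

$$N_\infty(\mathcal I)=\frac1{2\pi^2}\int_{\mathcal I}(B-|t|)\,dt+O(B\log B).$$

*In particular, $N_\infty=B^2/(2\pi^2)+O(B\log B)$.*

The reason for (3.1) is that the cancellation now works in both directions. The least favorable prior is discrete, and the zeros of $f$ remove the poles that its interior atoms create in $G$. Only the two endpoints remain.

**4. Bayesian optimal designs.** For finite $q$, the function $P$ has a cut along $\mathcal B$. The count can nevertheless be determined with the same precision.

THEOREM 4.1. *There are absolute constants $C$ and $B_0$ with the following property. For $B\ge B_0$, every $q\in[0,\infty)$ and every interval $\mathcal I\subset\mathcal B$, the Bayesian $\Phi_q$-optimal design for the model* (1.1) *and the uniform prior satisfies*

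$$\Big|N_q(\mathcal I)-\frac1{2\pi^2}\int_{\mathcal I}\min\Big\{B-|t|,\frac{B-|t|+L}2\Big\}dt\Big|\le CB\log B,$$

*where $L=\min\{\log(1+q),B\}$. In particular,*

$$\Big|N_q-\frac{2B^2-(B-L)^2}{4\pi^2}\Big|\le CB\log B.\tag{4.1}$$

The proof starts from a substitute for (3.1), which gives

$$\min\{(1+q)f^2,|f|\}=O(e^{-d}).$$

For fixed $q$, the information function is therefore constant up to a relative error of order $e^{-d/2}$ at distance $d$ from the boundary. For the maximin design this error is of order $e^{-d}$. The density of the support points is proportional to the exponent, which accounts for the factor 2. The main difficulty is the lower bound (2.7), which shows that these exponents cannot be improved.

COROLLARY 4.2. *In the setting of Theorem* 4.1, *let $B\to\infty$ and let $q=q(B)$ satisfy $L/B\to\theta\in[0,1]$. Then*

$$\frac{N_\infty}{N_q}\longrightarrow\frac2{2-(1-\theta)^2}.$$

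*For every fixed $q<\infty$, $N_\infty/N_q=2+O(B^{-1}\log B)$.*

This follows by division from Theorem 3.1 and (4.1).

EXAMPLE 4.3. For the Bayesian $D$- and $A$-criteria, both $N_0$ and $N_1$ equal $B^2/(4\pi^2)+O(B\log B)$. Thus the difference between these criteria discussed in [2] does not appear in the leading term for this model. For $q=0$, $1$ and $\infty$ alike, the empirical distribution of the points $x_l/B$ converges to the triangular density $1-|y|$ on $[-1,1]$. The limiting ratio 2 holds on every subinterval $[aB,bB]$ with fixed $-1\le a<b\le1$.

EXAMPLE 4.4. Suppose that the maximin design is approximated by a $\Phi_q$-optimal design with large $q$. If $q$ is any fixed power of $B$, the approximation has asymptotically only half as many support points as the maximin design. The choice $q=e^{B/2}$ gives the fraction $7/8$. The fraction tends to 1 if and only if $\liminf B^{-1}\log q\ge1$.

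REMARK 4.5. The proofs also compare the minimal efficiencies. Let $\xi_q$ be $\Phi_q$-optimal. By (2.5) and the bound $F(\pm t)\le4e^{B-t}F(\pm B)$ for $t\ge B$, we have $m=\int_{\mathbb R}F=2B+O(1)$ for all $q$. For fixed $q<\infty$, (A.7) shows that $F$ is smallest on $\mathcal B$ at the endpoints and that $F(B)\to(1+q)^{-1/q}$. Hence

$$\frac{\Phi_\infty(\xi_q)}{\Phi_\infty(\xi_\infty)}\longrightarrow(1+q)^{-1/q}.$$

The limit is $1/e$ for the Bayesian $D$-optimal design and $1/2$ for the Bayesian $A$-optimal design.

**5. Conclusions.** In the one-parameter logistic model on a long interval, the maximin design has asymptotically twice as many support points as the Bayesian design for the uniform prior, for every fixed criterion $\Phi_q$ with $0\le q<\infty$. As $q$ grows, the maximin density of points appears first near the endpoints and extends inward to the distance $\log(1+q)$.

The relative error in these counts is $O(B^{-1}\log B)$, so we make no claim about their order on short intervals. The proofs use the periodicity of the logistic information and the constancy of the prior density. We do not know whether the factor 2 also holds for other models, such as the exponential models of [2].

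## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$ in A.1 and are absolute elsewhere. We write $a\asymp b$ if $cb\le a\le Cb$. In all estimates, $B$ exceeds a sufficiently large constant of the same kind.

**A.1. Proof of Proposition 2.1.** We prove a lower bound for the total count and an upper bound for every interval.

(A) *The lower bound.* As a function of $e^z$, $f$ is rational of degree $2n$ and equals $-1$ at $0$ and $\infty$. It thus has $4n$ zeros and poles $s_1,\dots,s_{4n}$, all finite and nonzero. The quotient $|e^t+s_l|/|e^t-s_l|$ and its reciprocal are at most $\coth(|t-t_l|/2)$, where $t_l=\log|s_l|$. By (2.5) and (2.3),

$$\alpha(t)-\log K\le\log\Big|\frac{f(t+i\pi)}{f(t)}\Big|\le\sum_{l=1}^{4n}\log\coth\frac{|t-t_l|}2 .$$

Each summand is nonnegative and has integral $\pi^2/2$ over $\mathbb R$. Integration over $\mathcal B$ gives

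$$2\pi^2n\ge\int_{\mathcal B}\alpha(t)\,dt-CB.\tag{A.1}$$

(B) *The upper bound.* Fix a real $t$ and put $b=\pi-1/B$. By (2.2) and the boundedness of $F$, we have $|f|\le CB^2$ on the line $\operatorname{Im}z=b$. Since $\alpha$ is 1-Lipschitz, the function $f(z)e^{-(z-t)^2}$ is bounded by $Ce^{-\alpha(t)}$ on the real line. The three-lines theorem and $\alpha\le B$ give

$$|f(t+i\pi/2)|\le CB^2e^{-\alpha(t)/2}.$$

Together with (2.7), this yields

$$|g(t-i\pi/2)|=|G(t+i\pi/2)|\ge B^{-C}\min\{t^2,1\}\,e^{-d(t)+\alpha(t)/2}.\tag{A.2}$$

By (2.1), the function

$$g(z)e^{-(z-t)^2}\prod_{l=1}^n\coth^2\frac{\pi(z-x_l)}{4b}$$

is holomorphic in the strip $|\operatorname{Im}z|\le b$ and vanishes at infinity. The product has modulus 1 on the boundary. By (2.6), conjugation and the Lipschitz continuity of $\gamma$, the function is bounded by $CB^2e^{-\gamma(t)}$ on the boundary, and hence in the strip. Evaluating it at $t-i\pi/2$ and using (A.2), we find

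$$\sum_{l=1}^n\Gamma(t-x_l)\le\frac{\alpha(t)}2+C\log B+2\log^+\frac1{|t|},\tag{A.3}$$

where

$$\Gamma(v)=2\log\Big|\coth\frac{\pi(v-i\pi/2)}{4b}\Big|.$$

We have $0\le\Gamma(v)\le Ce^{-|v|/2}$. Termwise integration of the series $\log\coth z=2\sum_{l\text{ odd}}e^{-2lz}/l$, $\operatorname{Re}z>0$, gives

$$\int_{\mathbb R}\Gamma=2\pi(b-\pi/2)=\pi^2-2\pi/B.$$

Now integrate (A.3) over the points within distance $2\log B$ of $\mathcal I$. The result is

$$(\pi^2-C/B)\,N_q(\mathcal I)\le\frac12\int_{\mathcal I}\alpha(t)\,dt+CB\log B.$$

Since $\int\alpha\le B^2$, this is the required upper bound. Applying it to the at most two intervals of $\mathcal B\setminus\mathcal I$ and subtracting from (A.1) gives the lower bound for $\mathcal I$. $\square$

**A.2. Proof of Theorem 3.1.** The measure $\nu$ is supported on zeros of the analytic function $f$, so its support is finite and $P$ is rational in $e^z$. At an atom of $\nu$, the function $G$ has a double pole and $f$ vanishes. If the atom is interior to $\mathcal B$, this zero is at least double because $f\ge0$ on $\mathcal B$.

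Hence the only possible poles of $P$ are simple poles at $e^z=e^{\pm B}$. Since $P=-1$ at $e^z=0$ and $e^z=\infty$, it has the form (3.1) with real $\zeta_0$. On the real line $G\ge1$, so $P(0)\ge0$. By (2.3), $P(i\pi)\le0$. These two inequalities give $|\zeta_0|\le1$.

Here $\alpha=d$ and $\gamma=0$. If $d(t)\ge1$, then $0\le f(t)\le P(t)\le Ce^{-d(t)}$. Moreover, $|F'|\le F$ because $|k'|\le k$, and $F$ decreases away from $\mathcal B$. Thus $F$ is bounded and (2.5) holds on $\mathbb R$. The bound (2.6) follows from (2.2) and $k*\nu\le1$. Finally, $\cosh(t+i\pi/2)=i\sinh t$, so

$$|P(t+i\pi/2)|\ge\frac{|\sinh t|}{\cosh B+|\sinh t|}\ge c\min\{|t|,1\}e^{-d(t)}.$$

This implies (2.7), and Proposition 2.1 applies. $\square$

**A.3. Proof of Theorem 4.1.** We verify (2.5)–(2.7) with an absolute constant $K$. Put

$$r=1+q,\qquad u(a)=\int_1^ay^{-r}dy,\qquad \Delta(a,b)=u(b)+b^{-r}(a-b)-u(a).$$

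For $a,b>0$ we have $u(a)\le\log a$, and $\Delta(a,b)\ge0$ by concavity. Let $h=F^{-r}$ on $\mathcal B$ and $h=0$ elsewhere. Define

$$\omega=1-h,\qquad \ell=u(F(B)),\qquad\kappa=1+\ell,\qquad
\varphi(s)=\begin{cases}\Delta(1,F(s)),&s\in\mathcal B,\\ \ell,&s\notin\mathcal B.\end{cases}$$

Since $\int k=1$, we have $g=k*\omega$.

(A) *Two identities.* Let

$$J(z)=\int_{\mathcal B}j(z-s)\,ds=\frac{\sinh B}{\cosh z-\cosh B}.$$

The function $W(z)=P(z)+\int_{\mathcal B}j(z-s)\varphi(s)\,ds$ is holomorphic outside $\mathcal B+2\pi i\mathbb Z$. Near $\mathcal B$ the function $u(F(z))$ is holomorphic, and the definitions give

$$W(z)=f(z)+u(F(z))J(z)+\int_{\mathcal B}j(z-s)\Delta(F(z),F(s))\,ds.$$

The last integral is holomorphic across $\mathcal B$, since $\Delta(F(z),F(s))$ has a double zero at $z=s$. Also $u(F(\pm B))=\ell$ by symmetry. Therefore $W-\ell J$ extends to an entire periodic function with limit $-1$ as $\operatorname{Re}z\to\pm\infty$. By Liouville's theorem it is constant.

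For $0<\operatorname{Im}z<2\pi$ we have $\int_{\mathbb R}j(z-s)\,ds=-1$, and we obtain the first identity,

$$P(z)=-1+\ell J(z)-\int_{\mathcal B}j(z-s)\varphi(s)\,ds=-\kappa-\int_{\mathbb R}j(z-s)\varphi(s)\,ds.\tag{A.4}$$

In particular, $p=\kappa-k*\varphi$.

For real $|t|<B$, put $\sigma(t)=-J(t)=1+\int_{|s|>B}j(t-s)\,ds$. The equation $W=-1+\ell J$ becomes the second identity,

$$F(t)+\int_{\mathcal B}j(t-s)\Delta(F(t),F(s))\,ds=[u(F(t))-\ell]\,\sigma(t).\tag{A.5}$$

We also need it in another form. The expression

$$D(t,s)=\varphi(s)+\Delta(F(t),1)-f(t)\omega(s)$$

equals $\Delta(F(t),F(s))$ for $s\in\mathcal B$ and $\ell-u(F(t))$ otherwise. Hence (A.5) is equivalent to

$$\Delta(F(t),1)+\int_{\mathbb R}j(t-s)D(t,s)\,ds=-\kappa.\tag{A.6}$$

(B) *Proof of* (2.5) *and* (2.6). Let $\tau=\tanh(B/2)$. From (A.4) at $z=i\pi$ we get $0\le p(0)\le1+\ell\tau$. From (A.5) at $t=0$ we get

$$\ell\le\log F(0)-\tau F(0)\le-1-\log\tau.$$

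So $|\kappa|\le Ce^{-B}$ and $-2\le\ell\le-1/2$.

The left-hand side of (A.5) is positive, which gives $F\ge F(B)\ge e^{\ell}$ on $\mathcal B$. If $d\ge1$, then $\sigma-1\le Ce^{-d}$, and (A.5) gives $F\le C(\log F+2)$. Hence $F\le C$ there, and this bound extends to $\mathbb R$ as in A.2. Using also $p=\kappa-k*\varphi$ and $\varphi\ge0$ on $\mathcal B$, we have

$$|\kappa|\le Ce^{-B},\qquad e^{-2}\le F(B)\le F\le C\ \text{ on }\mathcal B,\qquad p\le Ce^{-d}\ \text{ on }\mathbb R.\tag{A.7}$$

Now (A.6) gives $\Delta(F,1)\le-\kappa+(\sigma-1)(u(F)-\ell)\le Ce^{-d}$ for $d\ge1$. The same bound holds on the rest of $\mathcal B$, because there $\Delta(F,1)=f-u(F)\le C$. Since $|1-y^{-r}|\ge\frac12\min\{r|y-1|,1\}$ for $y>0$,

$$\Delta(F,1)=\int_1^F(1-y^{-r})\,dy\ge\tfrac18\min\{rf^2,|f|\}.$$

This proves (2.5).

The set $\{d>L\}$ is empty unless $r=e^L$. On this set $r|f|\le Ce^{-\gamma}$, so $F\asymp1$ and $h\asymp1$. For $s,t$ in this set, Taylor's formula gives

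$$\Delta(F(t),F(s))\asymp\frac{(\omega(t)-\omega(s))^2}r,\qquad
\varphi(t)\asymp\Delta(F(t),1)\asymp rf(t)^2\asymp\frac{\omega(t)^2}r.\tag{A.8}$$

In particular, $|\omega|\le Ce^{-\gamma}$ there. Moreover, $k*h\le1$ bounds the integral of $h$ over every unit interval. Thus

$$\int_s^{s+1}|\omega|\le Ce^{-\gamma(s)}\qquad(s\in\mathbb R).\tag{A.9}$$

We have $G(z)=-\int_{\mathbb R}j(z-s)\omega(s)\,ds$ for $0<\operatorname{Im}z<2\pi$, and $\gamma$ is $\frac12$-Lipschitz. So (2.2) and (A.9) prove (2.6).

We record two further estimates. On $\mathcal B$ we have $\varphi=u(F)+h(1-F)$ and $h=(1-qu(F))/F\le Cr$. If $F\ge1$, then $\varphi\le u(F)\le\min\{\log F,1/q\}\le C/r$. If $F<1$, then $\varphi\le h\log(1/F)=r^{-1}h\log h$. Consequently,

$$\int_{[s,s+1]\cap\mathcal B}\varphi\le C\,\frac{1+\log r}r\le C(1+L)e^{-L}.\tag{A.10}$$

Next define

$$U(t)=\int_{\mathbb R}e^{-2|t-s|}|\omega(s)|\,ds,\qquad V(t)=\int_{\mathbb R}e^{-3|t-s|}|\varphi(s)|\,ds.$$

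Because $F\ge e^{-2}$ on $\mathcal B$, we have there

$$r\varphi=r\int_h^1(y^{-1/r}-1)\,dy\ge e^{-2}(1-h+h\log h)\ge c\min\{\omega^2,|\omega|\}.$$

The last lower bound also holds for $r|\varphi|$ outside $\mathcal B$. Put $S=r\int_s^{s+1}|\varphi|$. The Cauchy–Schwarz inequality gives $\int_s^{s+1}|\omega|\le C(\sqrt S+S)$. As this integral is bounded by (A.9), it is at most $C\sqrt S$. Now $S\le Cre^{3|t-s|}V(t)$, and summation over unit intervals yields

$$U(t)\le C\sqrt{rV(t)}.\tag{A.11}$$

(C) *A Harnack inequality.* Put $\Psi(t)=|P(t+i\pi/2)|$, an even function, and $\rho(t)=\Psi(\max\{|t|,1\})$. We claim that

$$\rho(s)\le Ce^{2|s-t|}\rho(t),\qquad \Psi(t)\ge c\min\{t^2,1\}\rho(t)\qquad(s,t\in\mathbb R).\tag{A.12}$$

We use Laguerre's rule ([12], Part V, Problem 80): the number of real zeros of a nonzero Laplace transform in the interior of its domain of convergence, counted with multiplicity, is at most the number of sign changes of the transformed function. In view of

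$$k(x-s)=e^{x+s}\int_0^\infty y\exp(-ye^x-ye^s)\,dy,$$

two applications show that $g=k*\omega$ has no more real zeros than $\omega$ has sign changes. Thus $\omega$ has at least $2n$ sign changes. On $\mathcal B$ it has the sign of the even function $f$, so $f$ has at least $n-1$ distinct zeros in $(0,B)$.

Regard the even periodic functions $f$, $G$ and $P$ as functions of $\zeta=\cosh z$. Then $f=-R/Q$ in lowest terms, where $Q(\zeta)=\prod_{l=1}^n(\zeta+\cosh x_l)$ and $R$ is real and monic of degree $n$. We have found $n-1$ zeros of $R$ in $(1,\infty)$. The remaining zero is real, and by (2.3) it exceeds $-1$. By Rolle's theorem, $df/d\zeta$ has $n-1$ zeros that weakly interlace those of $R$. Let $\Pi$ be the monic polynomial with these zeros. By the interlacing, $H_1=R/\Pi$ maps the upper half-plane into itself.

If $Q$ has $n'$ distinct zeros, then $df/d\zeta$ has $n+n'$ poles and a double zero at infinity. It therefore has $n+n'-2$ finite zeros. At least $n'-1$ of them lie between consecutive poles, by (2.3), and the other $n-1$ are those of $\Pi$. Hence $\Pi^{-1}df/d\zeta$ has constant sign on $(-1,\infty)$.

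Since $j(z-s)+j(z+s)=\partial_s[\sinh s/(\zeta-\cosh s)]$, integration by parts gives

$$G=1+\frac{h(B)\sinh B}{\zeta-\cosh B}-\int_0^B\frac{h'(s)\sinh s}{\zeta-\cosh s}\,ds.$$

Let $\Theta=(\zeta-\cosh B)\Pi/Q$. Then

$$H_2:=\Theta G=1-\int_0^B\frac{\Theta(\cosh s)h'(s)\sinh s}{\zeta-\cosh s}\,ds.$$

Indeed, the difference of the two sides is rational, vanishes at infinity, and can have poles only at zeros of $Q$. At those points both sides are holomorphic, by (2.1). The numerator in the integral has constant sign by the preceding paragraph. So $H_2$ or $-H_2$ maps the upper half-plane into itself, and

$$(\cosh B-\zeta)P=H_1H_2.$$

By the Schwarz–Pick lemma, $\log|H_1(iy)|$ and $\log|H_2(iy)|$ are 1-Lipschitz functions of $\log y$. The point $z=t+i\pi/2$ corresponds to $\zeta=i\sinh t$. By (A.4) and (A.10), $|P(t+i\pi/2)+1|\le1/2$ for $t\ge B+C_1$, where $C_1$ is absolute. For $0<t\le B+C_1$ we have $|\cosh B-i\sinh t|\asymp e^B$. These facts prove (A.12), and they show that $\rho\asymp1$ for $|t|\ge B$.

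For $1\le t\le B$, the first formula in (A.4) and (A.10) give

$$\rho(t)\ge\frac{\sinh t}{\cosh B+\sinh t}-CBe^{-L}\ge ce^{-d}-CBe^{-L}.$$

Thus $\rho\ge ce^{-d}$ whenever $d\le(L-\log B-C_2)_+$, with $C_2$ absolute. Extending this by (A.12), we obtain

$$\rho\ge cB^{-1}e^{-d-(d-L)_+}\quad\text{on }\mathbb R.\tag{A.13}$$

It remains to remove the term $(d-L)_+$ at the cost of a power of $B$.

(D) *A local expansion.* Put $a_0=-\kappa$ and, for $l=1,2$,

$$a_l(t)=-l\int_t^\infty e^{l(t-s)}\varphi(s)\,ds,\qquad a_{-l}(t)=-l\int_{-\infty}^te^{l(s-t)}\varphi(s)\,ds.$$

The function $j$ is even, and $j(z)=\sum_{l\ge1}le^{-lz}$ for $\operatorname{Re}z>0$. So (A.4) gives

$$P(t+w)=\sum_{l=-2}^2a_l(t)e^{lw}+O(V(t)),\qquad|\operatorname{Re}w|\le2,\quad \frac\pi2\le\operatorname{Im}w\le\pi.$$

On each horizontal unit segment of this rectangle, the maximum modulus of the sum is comparable to $\sum|a_l(t)|$, because the five exponentials are linearly independent. We use the segment $[-1,1]+i\pi$ together with $[1,2]+i\pi/2$ if $t\ge0$, or $[-2,-1]+i\pi/2$ if $t<0$. With (A.12), this gives

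$$\rho(t)+V(t)\asymp\sum_{l=-2}^2|a_l(t)|+V(t)\asymp\max_{|v|\le1}p(t+v)+V(t).\tag{A.14}$$

Let $T=|a_1|+|a_{-1}|$. Since $a_{\pm1}'=\pm(a_{\pm1}+\varphi)$, we have

$$|T'|\le T+2|\varphi|\quad\text{almost everywhere}.\tag{A.15}$$

Suppose now that $d(t)\ge L+\log B$, so that $|f(t)|\le1/2$. Write $j_1(v)=j(v)1_{\{|v|>1\}}$ and

$$E(t)=\int_{t-1}^{t+1}j(t-s)\Delta(F(t),F(s))\,ds\ge0.$$

Adding $p=\kappa-k*\varphi$ to (A.6) gives, at the point $t$,

$$E+p+\Big(1+\int j_1\Big)\Delta(F,1)=-(j_1+k)*\varphi+f\cdot(j_1*\omega).$$

The terms of order $e^{-2|v|}$ cancel in $j_1+k$, so that

$$j_1(v)+k(v)=2e^{-|v|}+O(e^{-3|v|}),\qquad j_1(v)-k(v)=O(e^{-2|v|}).$$

The right-hand side is therefore at most $2T+CV+|f|g+C|f|U$. Here $|f|g\le p/2$ by (2.3). By (A.8) and (A.11), $C|f|U\le\Delta(F,1)+C'V$ with an absolute constant $C'$. Hence

$$E+p\le C(T+V)\qquad\text{if }d\ge L+\log B.\tag{A.16}$$

(E) *An upper bound for $\varphi$.* We show that

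$$\varphi\le\frac Cd(\rho+V)\qquad\text{on }Z=\{d\ge L+\log B\}.\tag{A.17}$$

The idea is that $g$ controls the low frequencies of $\omega$, while $E$ controls the high ones. Fix $t\in Z$, put $\lambda=d(t)/20$, and let

$$\chi(v)=c_\lambda e^{-v^2}\frac{\sin^2\lambda v}{\lambda v^2},$$

where $c_\lambda\asymp1$ is chosen so that $\int\chi=1$. The Fourier transform of $k$ is $\pi y/\sinh\pi y$. It follows that $\chi=k*\tilde\chi$, where

$$\tilde\chi(v)=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(v+iy)\,dy,\qquad|\tilde\chi(v)|\le C\lambda e^{2\pi\lambda}e^{-v^2}.$$

Thus $\chi*\omega=\tilde\chi*g$, and $0\le g\le p$. The integral $\int e^{-v^2}p(t-v)\,dv$ is at most $Ce^{-d(t)}$ by (A.7). It is also at most $C(\rho(t)+V(t))$, by (A.14), (A.12) and $V(t-v)\le e^{3|v|}V(t)$. Using each bound once gives

$$|\chi*\omega(t)|^2\le C\lambda^2e^{4\pi\lambda-d}(\rho+V)\le\frac Cd(\rho+V).$$

Furthermore, $\chi(v)\le Cj(v)/\lambda$ for $|v|\le1$, and $\chi(v)\le Ce^{-2|v|}/\lambda$ for $|v|>1$. By the Cauchy–Schwarz inequality and (A.8),

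$$|\omega(t)-\chi*\omega(t)|\le C\sqrt{rE(t)/\lambda}+\frac C\lambda\big(|\omega(t)|+U(t)\big).$$

Since $\lambda\ge(\log B)/20$ is large, the term $C|\omega(t)|/\lambda$ can be absorbed. With (A.8), (A.11) and $r\ge1$, we obtain

$$\varphi\le C\omega^2/r\le C(E+\rho+V)/d.$$

Finally, $E\le C(\rho+V)$ by (A.16) and (A.14). This proves (A.17).

(F) *Proof of* (2.7). Let $Z_1=\{d\ge L+12\log B\}$. Outside $Z_1$ and at its endpoints, (A.13) already gives $\rho\ge cB^{-13}e^{-d}$. We may therefore assume that $Z_1$ is nonempty. On $Z$, define

$$\varepsilon=\frac1d+B^5e^{-(d-L)/2},\qquad\Lambda=\max_Z\frac{\varphi}{\varepsilon\rho}<\infty.$$

For $s,t\in Z$ we have $\varepsilon(s)\le e^{|s-t|/2}\varepsilon(t)$. By (A.12), the set $Z$ thus contributes at most $C\Lambda\varepsilon(t)\rho(t)$ to the integral $V(t)$. By (A.10), $|\ell|\le2$ and (A.13), its complement contributes at most

$$Ce^{-3d}+CBe^{-L}e^{-3(d-L-\log B)}\le CB^5e^{-(d-L)}\rho\le C\varepsilon\rho.$$

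Hence $V\le C(1+\Lambda)\varepsilon\rho$ on $Z$. Substitution in (A.17) gives $\Lambda\le C+C(1+\Lambda)/\log B$, so $\Lambda\le C$. On $Z_1$ we have $\varepsilon\le2/d$, and consequently

$$\varphi+V\le C\rho/d\qquad\text{on }Z_1.\tag{A.18}$$

Let $t\in Z_1$ and $|v|\le1$. By (A.16) and (A.15),

$$p(t+v)\le C\big(T(t+v)+V(t+v)\big)\le C\big(T(t)+V(t)\big).$$

Therefore (A.14) gives $\rho+V\asymp T+V$ on $Z_1$. By (A.18), the term $V$ can be absorbed, and $\rho\asymp T$ there. The inequality (A.15) now becomes

$$|(\log T)'|\le1+C/d\qquad\text{almost everywhere on }Z_1.$$

We integrate inward from the nearer endpoint of $Z_1$, where $T\ge cB^{-13}e^{-d}$. This yields $\rho\ge B^{-C}e^{-d}$ on $Z_1$, and hence on $\mathbb R$. By (A.12), (2.7) follows.

Proposition 2.1 now gives the first assertion of the theorem. Formula (4.1) follows from $\int_{\mathcal B}\alpha(t)\,dt=B^2-(B-L)^2/2$. $\square$

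## REFERENCES

[1] ABBOTT, M. C. and MACHTA, B. B. (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.* **176** 214–227.

[2] BRAESS, D. and DETTE, H. (2007). On the number of support points of maximin and Bayesian optimal designs. *Ann. Statist.* **35** 772–792.

[3] CHALONER, K. (1993). A note on optimal Bayesian design for nonlinear problems. *J. Statist. Plann. Inference* **37** 229–235.

[4] CHALONER, K. and LARNTZ, K. (1989). Optimal Bayesian design applied to logistic regression experiments. *J. Statist. Plann. Inference* **21** 191–208.

[5] DETTE, H., HAINES, L. M. and IMHOF, L. A. (2007). Maximin and Bayesian optimal designs for regression models. *Statist. Sinica* **17** 463–480.

[6] DYTSO, A., YAGLI, S., POOR, H. V. and SHAMAI, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. *IEEE Trans. Inform. Theory* **66** 2006–2022.

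[7] FAN, L., ZOU, J., GAO, J. and WANG, J. (2026). Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel. arXiv:2612.08808.

[8] HAINES, L. M. (1995). A geometric approach to optimal design for one-parameter non-linear models. *J. Roy. Statist. Soc. Ser. B* **57** 575–598.

[9] JOHANSSON, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* **91** 151–204.

[10] KARLIN, S. (1957). On games described by bell shaped kernels. In *Contributions to the Theory of Games III* 365–391. Princeton Univ. Press.

[11] LI, L. (2026). Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow. arXiv:2612.10235.

[12] PÓLYA, G. and SZEGŐ, G. (1976). *Problems and Theorems in Analysis II*. Springer, New York.
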